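\documentclass[DIV=12,parskip=half]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}

\title{Boundary Values of the Quadratically Regularized Beckmann Problem Determine the Medium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the optimal values of the regularized Beckmann problem, for marginals on the
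boundary, determine the medium in which the transport takes place. Without regularization they do
not. For quadratic regularization and marginals of unrestricted mass, we prove that they
determine, up to a diffeomorphism, the domain, a continuous Riemannian cost, and a smooth
anisotropic weight in the regularization term. The domain may be any compact connected smooth
manifold with boundary of dimension $d\ge2$. The marginals may be confined to an arbitrarily small
part of the boundary, and their difference to a generic linear space of finite dimension: $12$ for
$d=2$ and $18$ for $d=3$.

For $L^\alpha$ regularization with $1<\alpha\le2$, a known Euclidean domain and marginals on the
whole boundary, we give a reconstruction formula for a scalar cost and prove H\"older stability
for Lipschitz costs. We also show that uniqueness fails for bounded sets of marginals.
\end{abstract}

\section{Introduction}

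In Beckmann's model of transportation~\cite{Beckmann}, a flow $q$ on a domain $\Omega$ carries a
distribution $\mu^+$ to a distribution $\mu^-$ of equal mass, at the price $w(x)$ per unit of mass
and length. Lorenz, Mahler and Meyer~\cite{LMM} study the regularized problem
\begin{equation}\tag{BP$_\epsilon$}\label{eq:BP}
  V(\mu):=\min_{\Div q=\mu}\ \int_\Omega w|q|\dd x+\frac\epsilon\alpha\norm{q}_{L^\alpha}^\alpha,
  \qquad \mu=\mu^+-\mu^-.
\end{equation}
The second term makes the flow unique and can be read as a cost of congestion~\cite{BCS}. In the
experiments of~\cite{LMM}, which use $\alpha=2$, the flow spreads from the cheapest routes into the
rest of the domain as $\epsilon$ grows. So the regularized values may contain information that the
unregularized ones lack. We examine this when only the boundary is accessible: \emph{can the
interior be recovered from the numbers $V(\mu)$, with $\mu$ supported on $\partial\Omega$?}

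Each term of~\eqref{eq:BP} alone leads to a classical inverse problem. For $\epsilon=0$ the data
are equivalent to the $w$-distances between boundary points. This is the boundary rigidity
problem. Its answer is negative in general, because shortest paths avoid expensive regions. If
only a quadratic term with an unknown weight is kept, the data are equivalent to a
Neumann-to-Dirichlet map. This is Calder\'on's problem. There, a finite dimensional space of
boundary data yields only finitely many numbers.

We show that the sum of the two terms behaves better than either of them. Let $\epsilon>0$ be fixed
and let the mass of the marginals be unrestricted.
\begin{enumerate}
\item For $\alpha=2$, the values determine the domain, the cost and the weight of the quadratic
  term up to a change of variables (Theorem~\ref{thm:main}). The domain and the weight are smooth,
  and the cost belongs to a class that contains all continuous Riemannian metrics. No curvature,
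  convexity or analyticity is assumed, and the topology is unknown. It suffices to know $V$ on the
  span of $\max\{6d,\,d(d+5)/2\}$ generic data on an arbitrarily small part of the boundary. The
  generic set depends on the medium, but uniqueness holds among all media. In particular, every
  compact connected smooth Riemannian manifold with boundary of dimension $d\ge2$ is determined up
  to isometry (Corollary~\ref{cor:main}).
\item For $1<\alpha\le2$, a known Lipschitz domain in $\RR^d$ and data on the whole boundary, the
  cost in~\eqref{eq:BP} is given by an explicit formula. Lipschitz costs depend H\"older
  continuously on relative errors in $V$ (Theorem~\ref{thm:stable}).
\end{enumerate}

Both results rest on the kink of the cost at $q=0$. For large masses, the second term in the
expansion of $V$ is the cost of the flow that minimizes the regularization term. For $\alpha=2$
this flow is linear in $\mu$, so its cost is the cosine transform of a measure on a projective
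space. That measure lives on the tangent directions of a copy of $\Omega$ in $\RR^N$, and we
recover the medium from these directions.

\subsection{Notation and problem statement}

Throughout, $d\ge2$ and $\epsilon>0$. Domains are compact, and $\Omega^\circ$ is the interior of
$\Omega$. As in~\cite{LMM}, the constraint $\Div q=\mu$ means
\[
  -\int_\Omega q\cdot\nabla\phi\dd x=\int\phi\dd\mu\qquad\text{for all }\phi\in C^1(\Omega).
\]
We fix a nonempty compact smooth $(d-1)$-manifold $\overline\Gamma$, possibly with boundary, and
call its interior $\Gamma$ the \emph{gate}. Let $X$ be the Fr\'echet space of smooth densities on
$\overline\Gamma$ that have integral zero and vanish to infinite order on
$\overline\Gamma\setminus\Gamma$.

\begin{assumption}\label{ass:medium}
A \emph{medium} is a triple $(\Omega,\sigma,w)$ with the following properties.
\begin{enumerate}
\item $\Omega$ is a compact connected smooth $d$-manifold with boundary, and $\overline\Gamma$ is
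  smoothly embedded in $\partial\Omega$.
\item $\sigma$ is a smooth conductivity. That is, in each chart it is a field of symmetric positive
  definite matrices, and $\sigma\nabla u\cdot\nabla v\dd x$ does not depend on the chart.
\item The cost $w:T\Omega\to[0,\infty)$ has in each chart the form
  \begin{equation}\label{eq:zonoid}
    w(x,q)=\int_{S^{d-1}}|\theta\cdot q|\,\varrho(x,\theta)\dd\theta
  \end{equation}
  with $\varrho$ continuous and positive.
\end{enumerate}
\end{assumption}

Flows are vector densities, so that $q\cdot\nabla\phi\dd x$ does not depend on the chart. We extend
$\mu\in X$ to $\partial\Omega$ by zero and define the value function of a medium by
\begin{equation}\label{eq:V}
  V(\mu):=\min_{\Div q=\mu}\ \int_\Omega w(x,q)\dd x+\frac\epsilon2\norm q^2,
  \qquad \norm q^2:=\int_\Omega\sigma^{-1}q\cdot q\dd x .
\end{equation}
Two media are \emph{equivalent} if there is a smooth diffeomorphism $F:\Omega_2\to\Omega_1$ with
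$F|_\Gamma=\mathrm{id}$, $\sigma_2=F^*\sigma_1$ and $w_2=F^*w_1$. Equivalent media have the same
value function.

For other exponents we use the following setting, in which $V$ is given by~\eqref{eq:BP} and
$\norm\cdot$ is the $L^\alpha$ norm. We write $\alpha'=\alpha/(\alpha-1)$.

\begin{assumption}\label{ass:euclid}
$\Omega\subset\RR^d$ is the closure of a bounded connected Lipschitz domain,
$w:\Omega\to[0,\infty)$ is continuous, and $1<\alpha\le2$.
\end{assumption}

\begin{remark}\label{rem:basic}
\begin{enumerate}
\item The form~\eqref{eq:zonoid} is preserved if $q$ is replaced by $B(x)q$ with $B$ continuous and
  invertible, as the substitution $\theta\mapsto B^\top\theta/|B^\top\theta|$ shows. A constant
  $\varrho$ gives a multiple of $|q|$. Hence all continuous Riemannian metrics are admissible
  costs, and in particular so is $w(x)|q|$ with $w$ continuous and positive.
\item Displaying the dependence on $\epsilon$, we have
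  $V_\epsilon(t\mu)=t\,V_{\epsilon t^{\alpha-1}}(\mu)$ for $t>0$. Thus knowing $V$ for one
  $\epsilon$ and all masses is the same as knowing it for probability measures and all $\epsilon$.
\item The analysis in~\cite{LMM} assumes $\alpha<d/(d-1)$, so that all measures have finite cost.
  Assumption~\ref{ass:euclid} contains this range. Theorem~\ref{thm:main} concerns only $\alpha=2$.
\end{enumerate}
\end{remark}

\subsection{Related Work}

The identification of transport costs is studied under the name of inverse optimal transport,
from observed plans in~\cite{SW} and from optimal values in~\cite{GGM}. These works do not concern
an inaccessible interior.

Boundary rigidity was formulated by Michel~\cite{Michel} for simple metrics. It holds for simple
surfaces~\cite{PU} and, for $d\ge3$, under a convex foliation condition~\cite{SUV}. For
Calder\'on's problem, the classical uniqueness theorems cover isotropic conductivities~\cite{SU},
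the plane~\cite{APL}, surfaces up to conformal equivalence and real analytic manifolds~\cite{LU},
and conformal factors on manifolds with a product structure~\cite{DKSU}. That problem is
exponentially unstable~\cite{Mandache}. We use no uniqueness theorem for either problem.

It is known that nonlinear terms can help in elliptic inverse problems. Power nonlinearities are
treated on transversally anisotropic manifolds in~\cite{FO,LLLS}, and fractional powers
in~\cite{LLST}. For equations of $p$-Laplace type see~\cite{SZ,CK,CF}. Separating two terms of
different homogeneity by an expansion in the amplitude, as in Lemma~\ref{lem:expansion}, is a
device used in~\cite{CK}.

Our proof combines two further ideas from the literature. The first is to map a manifold into a
linear space by harmonic functions. It goes back to Greene and Wu~\cite{GW}. Lassas, Liimatainen
and Salo~\cite{LLS} show that two manifolds are isometric, or conformal if $d=2$, once the images
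of their Poisson embeddings agree. The second idea is that an $L^1$ norm on a space of functions
remembers the underlying set. This is the principle behind Rudin's equimeasurability
theorem~\cite{Rudin}, and behind the theorems of Royden~\cite{Royden} and Markovic~\cite{Markovic},
which recover a Riemann surface from the $L^1$ norm on its quadratic differentials. What we add is
that the Beckmann term makes such a norm measurable at the boundary, and a rigidity argument that
passes from the tangent planes of a finite dimensional harmonic map to the medium.

\subsection{Organization}

Section~\ref{sec:mass} expands $V$ for large masses and shows that bounded data are insufficient.
Section~\ref{sec:unique} proves the uniqueness theorem for $\alpha=2$. Section~\ref{sec:stable}
treats reconstruction and stability for $1<\alpha\le2$, and Section~\ref{sec:outlook} lists open
questions. A genericity lemma is proved in the appendix.

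\section{Large and Bounded Masses}\label{sec:mass}

In either setting, let $q^\mu$ be the flow of least norm with $\Div q^\mu=\mu$, and put
\[
  \Phi(\mu):=\int_\Omega w(x,q^\mu)\dd x .
\]
Here $w(x,q)=w(x)|q|$ under Assumption~\ref{ass:euclid}, and $\alpha=2$ under
Assumption~\ref{ass:medium}.

\begin{lemma}\label{lem:expansion}
Let $\int_\Omega w(x,q)\dd x\le M\norm q$ for all $q$. There is $C=C(\alpha)$ such that, if
$\norm{q^\mu}=1$ and $\Lambda:=\epsilon t^{\alpha-1}\ge CM$, then
\begin{equation}\label{eq:expansion}
  -\frac{CM^2}{\Lambda}\le\frac{V(t\mu)}t-\frac\Lambda\alpha-\Phi(\mu)\le0 .
\end{equation}
In particular, for every $\mu$ of finite cost,
$V(t\mu)=\frac\epsilon\alpha t^\alpha\norm{q^\mu}^\alpha+t\,\Phi(\mu)+o(t)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The flows with divergence $t\mu$ are $t(q^\mu+r)$ with $\Div r=0$. The choice $r=0$ gives the upper
bound. The function $\frac12\norm\cdot^2$ is strongly convex with modulus $\alpha-1$,
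see~\cite{BCL}. Since $q^\mu$ has least norm, we get $\norm{q^\mu+r}^2\ge1+(\alpha-1)\norm r^2$.
Hence $\frac1\alpha(\norm{q^\mu+r}^\alpha-1)\ge c\min\{\norm r^2,\norm r\}$ with $c=c(\alpha)>0$.
As $w(x,\cdot)$ is a seminorm, the middle term of~\eqref{eq:expansion} is at least
$\inf_{s\ge0}\,(c\Lambda\min\{s^2,s\}-Ms)$. For $c\Lambda\ge M$ this is at least
$-M^2/(4c\Lambda)$.
\end{proof}

Large masses cannot be avoided, because the regularized flow vanishes identically in sufficiently
expensive regions.

\begin{proposition}\label{prop:invisible}
Let $\Omega$ and $\alpha$ be as in Assumption~\ref{ass:euclid}. Let $\mathcal B$ be a set of signed
measures on $\partial\Omega$ of total mass zero that is bounded in $(W^{1,\alpha'}(\Omega))^*$.
Then there are distinct smooth positive costs whose value functions agree on $\mathcal B$. For
$\alpha<d/(d-1)$ this applies to all differences of probability measures on $\partial\Omega$.
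\end{proposition}

\begin{proof}
After a translation and a dilation, which only changes $\epsilon$, the closed ball
$\overline{B_4}$ lies in $\Omega^\circ$. Let $w\ge1$ be smooth with $w=1$ outside $B_3$ and
$w\ge L$ on $B_2$. All bounds below are independent of $L$ and of $\mu\in\mathcal B$.

By a cutoff, Poincar\'e's inequality and the Hahn--Banach theorem, $\mu$ is the divergence of a
flow of bounded norm that vanishes on $B_3$. So the optimal flow $q$ has bounded norm. By the
optimality system, see~\cite[Section~3]{LMM}, there is $y\in W^{1,\alpha'}(\Omega)$ with
\[
  q=-\epsilon^{1-\alpha'}(|\nabla y|-w)_+^{\alpha'-1}\,\nabla y/|\nabla y| .
\]
In particular $-q\cdot\nabla y\ge w|q|$ and $|\nabla y|\le w+\epsilon|q|^{\alpha-1}$. We normalize
$y$ to have mean zero on $B_4\setminus B_3$. On this annulus $y$ is bounded in $W^{1,\alpha'}$ and
solves $\Div q=0$, an equation with standard $\alpha'$-growth. Local boundedness of
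solutions~\cite{Serrin}, or Morrey's inequality if $\alpha'>d$, gives $|y|\le K$ near
$\partial B_{7/2}$.

Put $\psi=K-\frac L2\min\{1,(2-|x|)_+\}$, so that $|\nabla\psi|\le w/2$. Testing the constraint
with $(y-\psi)_+\mathbf 1_{B_{7/2}}$ gives
\[
  0=\int_{B_{7/2}\cap\{y>\psi\}}-q\cdot(\nabla y-\nabla\psi)\dd x
  \ge\frac12\int_{B_{7/2}\cap\{y>\psi\}}w|q|\dd x .
\]
Thus $q=0$ on $B_1\cap\{y>K-L/2\}$. The same argument for $(-y,-q)$ gives $q=0$ on
$B_1\cap\{y<L/2-K\}$. For $L>2K$ these sets cover $B_1$, so increasing $w$ inside $B_1$ does not
change $V(\mu)$. The last assertion follows from the embedding of $W^{1,\alpha'}(\Omega)$ in
$C(\Omega)$.
\end{proof}

\section{Identification of the Medium}\label{sec:unique}

In this section Assumption~\ref{ass:medium} holds, and $\cL=\Div\sigma\nabla$. For $\mu\in X$ let
$u^\mu\in C^\infty(\Omega)$ solve $\cL u^\mu=0$ with conormal derivative $\mu$. It is unique up to
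a constant, and
\begin{equation}\label{eq:energy}
  q^\mu=-\sigma\nabla u^\mu,\qquad
  \norm{q^\mu}^2=\int_\Omega\sigma\nabla u^\mu\cdot\nabla u^\mu\dd x=\int_\Gamma u^\mu\dd\mu .
\end{equation}
We use unique continuation~\cite{Aronszajn} in the following form. A solution of $\cL u=0$ on a
connected open set is zero if it vanishes on a nonempty open subset, or if it has zero Cauchy data
on a smooth open piece of the boundary.

\subsection{Resolving Families}

Given $\mu_1,\dots,\mu_N\in X$, set
\[
  U=(u^{\mu_1},\dots,u^{\mu_N}):\Omega\to\RR^N,\qquad E(x)=dU(T_x\Omega)\subset\RR^N .
\]
Let $\Omega'=\Omega^\circ\cup\Gamma$. Put $L_x=T_x\Omega$ for $x\in\Omega'$ and
$L_x=T_x\partial\Omega$ otherwise. The conormal derivative of $U$ vanishes outside the gate, so
$E(x)=dU(L_x)$ for all $x$.

\begin{definition}\label{def:resolve}
The family $(\mu_1,\dots,\mu_N)$ \emph{resolves} $(\Omega,\sigma)$ if the following hold.
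\begin{itemize}
\item[(R1)] If $x_1,x_2,x_3\in\Omega$ are distinct, $\theta_i\in L_{x_i}$ and
  $\sum_i dU\theta_i=0$, then $\theta_1=\theta_2=\theta_3=0$.
\item[(R2)] If $x\in\Omega'$ and, in a chart, an operator
  $P=\sum a^{jl}\partial_j\partial_l+\sum b^j\partial_j$ satisfies $PU(x)=0$, then $P$ is a
  multiple of $\cL$ at $x$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:generic}
If $N\ge\max\{6d,\,d(d+5)/2\}$, then the families that resolve $(\Omega,\sigma)$ contain a dense
$G_\delta$ subset of $X^N$.
\end{lemma}

The proof is given in the appendix.

Fix an auxiliary smooth Riemannian metric $g$ in the conformal class of $\sigma^{-1}$, and let
$S\Omega$ be its unit sphere bundle. On the open set
$D=\{(x,\theta)\in S\Omega^\circ: dU\theta\neq0\}$ we define
\[
  \pi(x,\theta)=[dU\theta]\in\PP^{N-1}.
\]
In a chart, a variation $(a,b)$ of $(x,\theta)$ lies in the kernel of $d\pi$ exactly if
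\begin{equation}\label{eq:kernel}
  D^2U(a,\theta)+dU\,b\in\RR\,dU\theta .
\end{equation}
So $\pi$ is immersive at $(x,\theta)$ exactly if~\eqref{eq:kernel} forces $a=0$ and
$b\in\RR\theta$. Where $dU$ has rank $d$, the map $E$ is smooth with values in the Grassmannian of
$d$-planes in $\RR^N$. There, $dE(a)=0$ exactly if $D^2U(a,\theta)\in E(x)$ for all $\theta$.

\begin{lemma}\label{lem:gauss}
For a resolving family, $E(x)\ne\{0\}$ and $E(x)\cap E(x')=\{0\}$ for all $x\ne x'$ in $\Omega$.
Moreover, $\pi$ is an immersion of $S\Omega^\circ$, and $E$ is a smooth embedding of $\Omega'$ in
the Grassmannian.
\end{lemma}

\begin{proof}
The first assertion follows from (R1) and $d\ge2$. By (R1), $dU$ also has rank $d$ on $\Omega'$.
Let $x\in\Omega'$, $\theta\ne0$ and $D^2U(a,\theta)\in E(x)$. By (R2), the quadratic form
$\xi\mapsto(\xi\cdot a)(\xi\cdot\theta)$ is a multiple of the definite form $\sigma\xi\cdot\xi$.
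It vanishes at some $\xi\neq0$, so it is zero, and $a=0$. Hence $\pi$ and $E$ are immersions.

Finally, let $E(x_n)\to E(x)$ with $x_n,x\in\Omega'$. Every cluster point $x'\in\Omega$ of $(x_n)$
satisfies $E(x')\subset E(x)$, and therefore $x'=x$. So $x_n\to x$.
\end{proof}

\subsection{Matching the Tangent Planes}

By Remark~\ref{rem:basic} and a partition of unity, there is a continuous positive function $\rho$
on $S\Omega$, even in $\theta$, with
\begin{equation}\label{eq:rho}
  w(x,\sigma\xi)\dd x=\Big(\int_{S_x\Omega}|\xi(\theta)|\,\rho(x,\theta)\dd\theta\Big)
  \dd\mathrm{vol}_g
  \qquad\text{for all covectors }\xi .
\end{equation}
Let $\nu$ be the image under $\pi$ of the measure $|dU\theta|\,\rho\dd\theta\dd\mathrm{vol}_g$ on
$D$. Representing points of $\PP^{N-1}$ by unit vectors $v$, we obtain
\begin{equation}\label{eq:cosine}
  \Phi\Big(\sum_jt_j\mu_j\Big)=\int_{\PP^{N-1}}|t\cdot v|\dd\nu(v)\qquad\text{for all }t\in\RR^N .
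\end{equation}
The right hand side is the cosine transform of $\nu$. By a classical theorem of Aleksandrov, a
finite measure on $\PP^{N-1}$ is determined by its cosine transform~\cite[Section~3.5]{Schneider}.

We now compare two media and mark the associated objects by the indices $1$ and $2$.

\begin{assumption}\label{ass:two}
The family $(\mu_1,\dots,\mu_N)$ resolves $(\Omega_1,\sigma_1)$, and $V_1=V_2$ on its span.
\end{assumption}

The family is not assumed to resolve the second medium. Lemma~\ref{lem:expansion}
and~\eqref{eq:cosine} give
\begin{equation}\label{eq:data}
  \norm{q_1^\mu}=\norm{q_2^\mu}\quad\text{for all $\mu$ in the span},\qquad\text{and}\qquad
  \nu_1=\nu_2 .
\end{equation}
We put
\[
  \Omega_2^\times=\{y\in\Omega_2: dU_2(y)\ne0\},\qquad
  A=\{y\in\Omega_2: E_2(y)=E_1(x)\text{ for some }x\in\Omega_1'\},
\]
and define $F=E_1^{-1}\circ E_2:A\to\Omega_1'$.

\begin{lemma}\label{lem:match}
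Let Assumption~\ref{ass:two} hold. Then $A$ is open in $\Omega_2$ and $F$ is smooth. The open set
\[
  O=\{y\in A\cap\Omega_2^\circ: dF(y)\text{ is invertible}\}
\]
is dense in $\Omega_2^\times$, and $F(O)\subset\Omega_1^\circ$.
\end{lemma}

\begin{proof}
The measure $\nu_1$ is concentrated on the $\sigma$-compact set $Z=\pi_1(S\Omega_1^\circ)$. It
vanishes on $\cH^{2d-1}$-null sets, because $\pi_1$ is an immersion. By the area formula, the
points at which $\pi_2$ is not immersive have an $\cH^{2d-1}$-null image. Now $\nu_2=\nu_1$, and
$\nu_2$ is the image of a measure with positive density on $D_2$. So at almost every point of
$D_2$ the map $\pi_2$ is immersive and has its value in $Z$. By Fubini's theorem, almost every
$y\in\Omega_2^\times$ has the property that both statements hold at $(y,\theta)$ for almost every
$\theta$. Fix such a point $y$.

By~\eqref{eq:kernel}, both $dU_2(y)$ and $dE_2(y)$ are injective. Moreover, almost every vector of
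$E_2(y)$ lies in $Y=\bigcup_{x\in\Omega_1^\circ}E_1(x)\setminus\{0\}$. Fix $v\in E_2(y)\cap Y$, say
$v\in E_1(x)$. For almost every $v'\in E_2(y)$, both $v'$ and $v+v'$ lie in $Y$. By (R1), the sum
of the planes at up to three distinct points is direct. Hence $v$, $v'$ and $v+v'$ all lie in
$E_1(x)$. It follows that $E_2(y)=E_1(x)$. Thus $A$ has full measure in $\Omega_2^\times$.

Near any point of $A$, the map $E_2$ is smooth and sends a dense set into $E_1(\Omega_1')$. By
Lemma~\ref{lem:gauss}, this image is an embedded submanifold with boundary, and so it is locally
closed. Therefore $A$ is open and $F$ is smooth. The points $y$ considered above belong to $O$, so
$O$ is dense in $\Omega_2^\times$. Finally, a smooth map into $\Omega_1$ cannot have an invertible
differential at an interior point that it sends to $\partial\Omega_1$.
\end{proof}

Near a point of $O$ we use $F$ to identify the two manifolds and work in a common chart. Since
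$E_1=E_2$, there is a smooth field of invertible matrices $M$ with
\[
  \nabla u_2=M\nabla u_1
\]
for all corresponding components $u_1$, $u_2$ of $U_1$, $U_2$. Let $J$ be the rotation of the plane
by a right angle.

\begin{lemma}\label{lem:local}
Let Assumption~\ref{ass:two} hold. In such a chart, $\sigma_2=e\,\sigma_1$ with a function $e>0$.
\begin{enumerate}
\item If $d\ge3$, then $M=\lambda I$, and $\lambda$ and $e$ are locally constant.
\item If $d=2$, choose isothermal coordinates, so that $\sigma_1=sI$. Then $M=\lambda I+skJ$ with
  functions $\lambda$ and $k$ that satisfy
  \begin{equation}\label{eq:CR}
    \nabla\lambda=sJ\nabla k,\qquad s\lambda\nabla e=kJ\nabla(es^2).
  \end{equation}
\end{enumerate}
In particular, $F$ is conformal on $O$ with respect to $g_2$ and $g_1$.
\end{lemma}

\begin{proof}
Let $d\ge3$. The operator $u\mapsto\partial_i(M\nabla u)_j-\partial_j(M\nabla u)_i$ annihilates
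$U_1$. By (R2), its principal symbol $\xi_i(M\xi)_j-\xi_j(M\xi)_i$ is a multiple of
$\sigma_1\xi\cdot\xi$. It vanishes at a coordinate vector with index different from $i$ and $j$, so
it is zero. Thus every vector is an eigenvector of $M$, and $M=\lambda I$. The operator then
reduces to $\partial_i\lambda\,\partial_j-\partial_j\lambda\,\partial_i$, and (R2) gives
$\nabla\lambda=0$. Consequently $\cL_2U_1=0$, so $\cL_2=e\cL_1$ by (R2). Comparing coefficients
gives $\sigma_2=e\sigma_1$ and $\sigma_1\nabla e=0$.

Let $d=2$. If $B$ is a matrix field such that $\Div(B\nabla\,\cdot\,)$ annihilates $U_1$, then this
operator is a multiple of $\cL_1=s\Delta+\nabla s\cdot\nabla$. Comparing coefficients gives
\begin{equation}\label{eq:B}
  B=\beta I+\beta'J,\qquad s\nabla(\beta/s)=J\nabla\beta' .
\end{equation}
Since $\nabla u_2$ is curl free, we may take $B=-JM$. This shows that $M=\lambda I+skJ$, with
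$\beta=sk$ and $\beta'=-\lambda$, and it gives the first equation in~\eqref{eq:CR}. Next we take
$B=\sigma_2M$. Then $\sigma_2=BM^{-1}$ is a combination of $I$ and $J$. It is also symmetric, so
$\sigma_2=esI$. Now~\eqref{eq:B} reads $s\nabla(e\lambda)=J\nabla(es^2k)$. Subtracting $es$ times
the first equation gives the second one.
\end{proof}

Next we connect this local information to the gate.

\begin{lemma}\label{lem:gate}
Let Assumption~\ref{ass:two} hold.
\begin{enumerate}
\item $F$ extends to a continuous map $\Omega_2^\times\to\Omega_1$ with $E_2=E_1\circ F$.
\item $A\cap\partial\Omega_2=\Gamma$. The map $F$ is the identity on $\Gamma$, and it is a local
  diffeomorphism near each point of $\Gamma$.
\item There are a connected component $W$ of $O$ and constants $\lambda>0$ and $c\in\RR^N$ with
  \begin{equation}\label{eq:W}
    U_2=\lambda\,U_1\circ F+c,\qquad\sigma_2=\lambda^{-1}F^*\sigma_1\qquad\text{on }W .
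  \end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1. Consider the $N\times N$ matrices
$S_i=dU_i\,\sigma_i\,dU_i^\top/\tr(dU_i\,\sigma_i\,dU_i^\top)$. They do not depend on the chart,
they are continuous where $dU_i\ne0$, and the range of $S_i$ is $E_i$. By Lemma~\ref{lem:gauss},
$S_1$ is defined and injective on the compact set $\Omega_1$. So it is a homeomorphism onto a
compact set. By Lemma~\ref{lem:local}, $S_2=S_1\circ F$ on $O$. Since $O$ is dense in
$\Omega_2^\times$, the map $S_1^{-1}\circ S_2$ is defined and continuous on $\Omega_2^\times$, and
it matches the ranges $E_2$ and $E_1$. It agrees with $F$ on $A$ because $E_1$ is injective.

2. Let $z\in\Gamma$. The conormal derivatives of $U_1$ and $U_2$ at $z$ both equal
$(\mu_1(z),\dots,\mu_N(z))$. This vector is nonzero by (R1), so $z\in\Omega_2^\times$. It lies in
$E_1(z)$ and in $E_2(z)=E_1(F(z))$. Hence $F(z)=z$ and $z\in A$. At all other points of
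$\partial\Omega_2$ the rank of $dU_2$ is less than $d$, so they do not belong to $A$. The
differential $dF(z)$ is a limit of conformal linear maps and is the identity on $T_z\Gamma$.
Therefore it is conformal and invertible.

3. Fix $z\in\Gamma$ and a small half ball around $z$ on which $F$ is a diffeomorphism. Its interior
lies in a component $W$ of $O$. The functions in Lemma~\ref{lem:local} are smooth up to $\Gamma$ on
this half ball. Let $n$ be the outer normal in the common chart. Since $F|_\Gamma=\mathrm{id}$, we
have $n\cdot\sigma_2M\nabla u_1=n\cdot\sigma_1\nabla u_1$ on $\Gamma$ for all components $u_1$. As
$dU_1$ has rank $d$, this means $eM^\top\sigma_1n=\sigma_1n$. Hence $e\lambda=1$ on $\Gamma$. For
$d\ge3$ this proves~\eqref{eq:W}.

For $d=2$ we also obtain $k=0$ on $\Gamma$. The second equation in~\eqref{eq:CR} then gives
$\nabla e=0$ on $\Gamma$. So $e$, and with it $\lambda=1/e$, is constant along $\Gamma$ near $z$.
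By the first equation, $k$ solves $\Div(s\nabla k)=0$ and has zero normal derivative on $\Gamma$.
Unique continuation gives $k=0$ near $z$ and then, from chart to chart, on all of $W$. Since $M$ is
invertible, $\lambda$ has no zeros on $W$, and~\eqref{eq:CR} shows that $\lambda$ and $e$ are
constant there. This proves~\eqref{eq:W}.
\end{proof}

\subsection{Uniqueness}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\epsilon>0$ and $N\ge\max\{6d,\,d(d+5)/2\}$. Let $(\Omega_1,\sigma_1,w_1)$ be a
medium in the sense of Assumption~\ref{ass:medium}. There is a dense $G_\delta$ set of families
$(\mu_1,\dots,\mu_N)\in X^N$, depending only on $(\Omega_1,\sigma_1)$ and the gate, with the
following property. Every medium $(\Omega_2,\sigma_2,w_2)$ whose value function~\eqref{eq:V}
satisfies
\[
  V_2\Big(\sum_jt_j\mu_j\Big)=V_1\Big(\sum_jt_j\mu_j\Big)\qquad\text{for all }t\in\RR^N
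\]
is equivalent to $(\Omega_1,\sigma_1,w_1)$. In particular, two media with the same value function
on $X$ are equivalent.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:generic}, it suffices to prove equivalence under Assumption~\ref{ass:two}. Let
$W$ and $\lambda$ be as in Lemma~\ref{lem:gate}. Norms and volumes refer to $g_1$ and $g_2$.

\emph{Step 1: Bounds for $dF$.} On $W$ the map $F$ is conformal, with a stretch factor $r>0$.
By~\eqref{eq:W} we have $|dU_2|=\lambda r\,|dU_1|\circ F$. Since $|dU_1|$ is continuous and
positive on $\Omega_1$, the functions $r$ and $|dU_2|$ are comparable on $W$. In particular $r$ is
bounded above.

Let $B\subset W$ be an open set on which $F$ is injective, and let $Z_B\subset\PP^{N-1}$ be the set
of lines contained in one of the planes $E_1(x)$, $x\in F(B)$. Distinct planes have no common line.
So, with positive constants independent of $B$,
\[
  c_1\int_Br\dd\mathrm{vol}\le\nu_2(Z_B)=\nu_1(Z_B)\le c_2\,\mathrm{vol}(F(B))
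  =c_2\int_Br^d\dd\mathrm{vol}.
\]
Hence $r^{d-1}\ge c_1/c_2$ on $W$. Thus $r$ and $|dU_2|$ are bounded below on $W$. It follows that
$\overline W\subset\Omega_2^\times$, so $F$ is continuous on the compact set $\overline W$.

\emph{Step 2: $F$ maps $W$ diffeomorphically onto $\Omega_1^\circ$.} Let $y\in\overline W$ with
$F(y)\in\Omega_1'$. Then $y\in A$, and $dF(y)$ is invertible by Step~1. If $y\in\partial\Omega_2$,
then $y\in\Gamma$ and $F(y)=y$ by Lemma~\ref{lem:gate}. Otherwise $y\in O$, so $y\in W$ and
$F(y)\in\Omega_1^\circ$.

This shows that the local diffeomorphism $F:W\to\Omega_1^\circ$ is proper. So it is a finite
covering, and $F(\overline W)=\Omega_1$. It also shows that the only possible preimage in
$\overline W$ of a point $z\in\Gamma$ is $z$ itself. Hence $\Gamma\subset\overline W$. By
compactness, all preimages of points near $z$ lie near $z$, where $F$ is injective. So the covering
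has one sheet.

\emph{Step 3: $W$ is the whole interior.} By continuity, \eqref{eq:W} gives $U_2=\lambda U_1+c$ on
$\Gamma$. By~\eqref{eq:energy}, $\norm{q_2^\mu}^2=\lambda\norm{q_1^\mu}^2$ on the span.
So~\eqref{eq:data} forces $\lambda=1$. For $\mu$ in the span, a change of variables then gives
\[
  \int_W\sigma_2\nabla u_2^\mu\cdot\nabla u_2^\mu\dd x=\norm{q_1^\mu}^2=\norm{q_2^\mu}^2
  =\int_{\Omega_2}\sigma_2\nabla u_2^\mu\cdot\nabla u_2^\mu\dd x .
\]
Thus $dU_2=0$ on the open set $\Omega_2\setminus\overline W$. This set is empty by unique
continuation.

By Step~1, the inverse $\Omega_1^\circ\to W$ of $F$ is Lipschitz for the Riemannian distances. So
it extends continuously to $\Omega_1$. By density, the extension is an inverse of
$F:\Omega_2\to\Omega_1$. Hence $F$ is a homeomorphism. It preserves interior points, so
$W=\Omega_2^\circ$.

\emph{Step 4: Smoothness at the boundary.} Let $f\ge0$ be a nonzero smooth density with compact
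support in $\Omega_1^\circ$. Let $v$ solve $-\cL_1v=f$ with $v=0$ on $\partial\Omega_1$. By Hopf's
lemma, the kernel of $dv$ at a boundary point is the tangent space of the boundary. Together with
(R1), this shows that $(U_1,v)$ is an immersion of $\Omega_1$. The function $v\circ F$ is
continuous, vanishes on $\partial\Omega_2$ and solves $-\cL_2(v\circ F)=F^*f$. By the maximum
principle it is the smooth solution of this Dirichlet problem. Also $U_1\circ F=U_2-c$ is smooth.
Hence $F$ is smooth on $\Omega_2$. By Step~1 it is a diffeomorphism, and $\sigma_2=F^*\sigma_1$.

\emph{Step 5: The costs.} We identify the manifolds by $F$ and use the same auxiliary metric on
both. This does not change $\nu_2$, which is determined by~\eqref{eq:cosine}. Now $dU_1=dU_2$, so
$\pi_1=\pi_2$. This map is injective on $S\Omega_1^\circ$ up to the sign of $\theta$. Therefore
$\nu_1=\nu_2$ implies that the even continuous densities $\rho_1$ and $\rho_2$ agree.
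By~\eqref{eq:rho}, $w_1=w_2$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\alpha=2$. In each of the following cases, suppose that the two value functions agree on $X$,
or only on the span of a family as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Let $(\Omega_i,g_i)$ be compact connected smooth Riemannian manifolds of dimension $d\ge2$
  whose boundaries contain the gate, and let
  \[
    V_i(\mu)=\min_{\Div_{g_i}q=\mu}\ \int_{\Omega_i}\Big(|q|_{g_i}+\frac\epsilon2|q|_{g_i}^2\Big)
    \dd\mathrm{vol}_{g_i}.
  \]
  Then there is an isometry between them that fixes $\Gamma$.
\item Let $\Omega_1,\Omega_2\subset\RR^d$ be compact connected smooth domains that coincide in a
  neighborhood of the gate. Let $V_i$ be given by~\eqref{eq:BP} with continuous costs $w_i>0$. Then
  $\Omega_1=\Omega_2$ and $w_1=w_2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, take $w_i=|\cdot|_{g_i}$ and $\sigma_i=\sqrt{\det g_i}\,g_i^{-1}$. For the
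second part, take $\sigma_i=I$. Then $F$ is conformal and its components are harmonic. It fixes
$\Gamma$ and preserves the inner side, so $dF=I$ on $\Gamma$. Unique continuation gives
$F=\mathrm{id}$.
\end{proof}

\section{Reconstruction and Stability}\label{sec:stable}

We now work under Assumption~\ref{ass:euclid} and put $p=\alpha'\ge2$. For $\alpha\ne2$ the flow
$q^\mu$ is not linear in $\mu$, so the cosine transform is not available. Instead we move a
stagnation point of the flow through the domain.

We use the homogeneous $p$-harmonic functions of Krol'~\cite{Krol} and
Aronsson~\cite{Aronsson}. For every integer $j\ge1$ there is a nonconstant weak solution
$u_j\in C^1(\RR^2)$ of $\Div(|\nabla u|^{p-2}\nabla u)=0$ that is homogeneous of degree
$1+\gamma_j/(p-1)$, where $\gamma_j>0$ is defined by
\begin{equation}\label{eq:gamma}
  \Big(1+\frac{p-1}{\gamma_j}\Big)\Big(1+\frac1{\gamma_j}\Big)=\Big(1+\frac1j\Big)^2 .
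\end{equation}
For $p=2$ these are the functions $\operatorname{Re}(x_1+ix_2)^{j+1}$, and $\gamma_j=j$.

\begin{lemma}\label{lem:even}
At least one of $\gamma_1$ and $\gamma_2$ is not an even integer.
\end{lemma}

\begin{proof}
As a function of $\gamma_j$, the left hand side of~\eqref{eq:gamma} is decreasing. It equals $4$ at
$\gamma_1$, so it is at most $1+\frac13(4-1)<\frac94$ at $3\gamma_1$. Hence
$\gamma_1<\gamma_2<3\gamma_1$. Moreover, \eqref{eq:gamma} gives
$p-1=(1+1/j)^2\gamma_j^2/(\gamma_j+1)-\gamma_j$. If $\gamma_1=2a$ and $\gamma_2=2b$ with integers
$a$ and $b$, then $16a^2/(2a+1)$ and $9b^2/(2b+1)$ differ by an integer. Their reduced denominators
agree, so $(2b+1)/(2a+1)\in\{1,3,9\}$. This contradicts $a<b<3a$.
\end{proof}

Fix such an index $j$ and write $\gamma=\gamma_j$. We regard $u_j$ as a function on $\RR^d$ that
depends on two coordinates. For $R\in SO(d)$ and $\tau\in\RR^d$ put
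\[
  u_{R,\tau}(x)=u_j(R^\top(x-\tau)),\qquad
  q_{R,\tau}=-|\nabla u_{R,\tau}|^{p-2}\nabla u_{R,\tau},\qquad
  \mu_{R,\tau}=-q_{R,\tau}\cdot n\,\cH^{d-1}|_{\partial\Omega},
\]
where $n$ is the outer normal. By Lemma~\ref{lem:expansion}, the function
\[
  P(\tau):=\int_{SO(d)}\Phi(\mu_{R,\tau})\dd R
\]
can be computed from values of $V$ at bounded densities on the boundary.

\begin{theorem}\label{thm:stable}
Let Assumption~\ref{ass:euclid} hold, and let $m=\lfloor d+\gamma\rfloor+1$.
\begin{enumerate}
\item There is a constant $c\neq0$, depending only on $d$, $\alpha$ and the choice of $u_j$, with
  \begin{equation}\label{eq:inversion}
    \int_\Omega w\phi\dd x=c\int_{\RR^d}P\,(-\Delta)^{(d+\gamma)/2}\phi\dd\tau
    \qquad\text{for all }\phi\in C_c^\infty(\RR^d).
  \end{equation}
\item Let $w_1,w_2\ge0$ have $C^{0,1}(\Omega)$ norm at most $M$, and let $0<\eta\le1$. Suppose that
  \[
    |V_1(\mu)-V_2(\mu)|\le\eta\,V_1(\mu)
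  \]
  for all $\mu\in L^\infty(\partial\Omega)$ of mean zero. Then
  \[
    \norm{w_1-w_2}_{L^\infty(\Omega)}\le C(\Omega,\alpha)\,M\,\eta^{1/(2(d+m+1))} .
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
1. The field $q_{R,\tau}$ is continuous and divergence free in $\RR^d$, so it is feasible for
$\mu_{R,\tau}$. Since $|q_{R,\tau}|^{\alpha-2}q_{R,\tau}$ is a gradient, it is the feasible flow of
least norm. The rotational average of $|q_{R,\tau}(x)|$ is radial and homogeneous of degree
$\gamma$ in $x-\tau$. Hence, with $K(x)=|x|^\gamma$ and some $c_0>0$,
\[
  P(\tau)=c_0\int_\Omega K(x-\tau)\,w(x)\dd x .
\]
As $\gamma$ is not an even integer, the Fourier transform of $K$ equals $c_1|\xi|^{-d-\gamma}$ away
from the origin, with $c_1\neq0$. Put $\psi=c_1^{-1}(-\Delta)^{(d+\gamma)/2}\phi$. For $\phi$
supported in a fixed ball, the kernel representation of the fractional Laplacian gives
\begin{equation}\label{eq:decay}
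  |\psi(\tau)|\le C\norm\phi_{C^m}(1+|\tau|)^{-2d-\gamma}.
\end{equation}
The Fourier transform of $K*\psi-\phi$ is supported at the origin, so this function is a
polynomial. Since $\hat\psi=O(|\xi|^{d+\gamma})$ at the origin, the moments of $\psi$ of order at
most $\lfloor\gamma\rfloor$ vanish. In the integral $\int K(x-\tau)\psi(\tau)\dd\tau$ we may
therefore subtract from $K(x-\tau)$ its Taylor polynomial of degree $\lfloor\gamma\rfloor$ in
$\tau$. The remainder is bounded by $C|\tau|^\gamma$, and it tends to zero for each $\tau$ as
$|x|\to\infty$. By dominated convergence, $K*\psi$ tends to zero at infinity. Hence $K*\psi=\phi$,
and Fubini's theorem gives~\eqref{eq:inversion}.

2. The flow $q^\mu$ is the same for both costs. If $\norm{q^\mu}=1$ and $\Lambda\ge CM$,
Lemma~\ref{lem:expansion} and the hypothesis give
\[
  |\Phi_1(\mu)-\Phi_2(\mu)|\le CM^2/\Lambda+\eta\,(\Lambda/\alpha+CM).
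\]
We choose $\Lambda=CM\eta^{-1/2}$. By homogeneity,
$|\Phi_1(\mu)-\Phi_2(\mu)|\le CM\eta^{1/2}\norm{q^\mu}$ for all $\mu$. Hence
$|P_1(\tau)-P_2(\tau)|\le CM\eta^{1/2}(1+|\tau|)^\gamma$. For $\phi$ supported in $\Omega$,
\eqref{eq:inversion} and~\eqref{eq:decay} yield
\[
  \Big|\int_\Omega(w_1-w_2)\phi\dd x\Big|\le CM\eta^{1/2}\norm\phi_{C^m}.
\]
Let $x\in\Omega$ and $r\le r_0(\Omega)$. The set $\Omega\cap B_r(x)$ contains a ball of radius
comparable to $r$. Take $\phi\ge0$ supported in this ball, with integral one and
$\norm\phi_{C^m}\le Cr^{-d-m}$. Then $|w_1(x)-w_2(x)|\le CM(r+\eta^{1/2}r^{-d-m})$. The choice
$r=r_0\,\eta^{1/(2(d+m+1))}$ finishes the proof.
\end{proof}

\section{Conclusion \& Outlook}\label{sec:outlook}

With quadratic regularization and unrestricted masses, the Beckmann values on a finite dimensional
space of boundary data determine every medium that satisfies Assumption~\ref{ass:medium}. On a
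known Euclidean domain with data on the whole boundary, a scalar cost can be reconstructed for all
$1<\alpha\le2$, with H\"older stability if it is Lipschitz.

Several questions remain. We do not know whether Theorem~\ref{thm:main} holds for $\alpha\ne2$, and
we have no stability estimate for it. The numbers $12$ and $18$ come from a dimension count and are
not claimed to be optimal. Finally, for fixed $\epsilon$ and probability marginals,
Proposition~\ref{prop:invisible} rules out a general uniqueness theorem in the range
of~\cite{LMM}. It is natural to ask whether the cost is still determined on the union of the
supports of the optimal flows.

\appendix
\section{Proof of Lemma~\ref{lem:generic}}

We first show that (R1) and (R2) hold for the collection of all $u^\mu$. Then we reduce to $N$
functions by a dimension count of Whitney type.

\emph{Step 1.} Let $x_i\in\Omega$ be finitely many distinct points. If $x_i\in\Omega'$, let $P_i$
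be an operator as in (R2). Otherwise, let $P_i$ be a vector tangent to $\partial\Omega$. Suppose
that $\ell(u)=\sum_iP_iu(x_i)$ vanishes on $u^\mu$ for all $\mu\in X$. We claim that $P_i$ is a
multiple of $\cL$ at $x_i$ if $x_i\in\Omega'$, and that $P_i=0$ otherwise.

We may assume that no $x_i$ lies in $\Gamma$. To see this, push the boundary slightly outwards
near each such point and extend $\sigma$ smoothly. We change the boundary only in a compact subset
of $\Gamma$, and we leave a nonempty open set $\Gamma'\subset\Gamma$ untouched. A solution on the
enlarged manifold with Neumann data in $C_c^\infty(\Gamma')$ restricts to some $u^\mu$ with
$\mu\in X$. Below we use only such data.

Now $\ell=S+T$, where $S$ is a distribution supported at interior points and $T$ is a distribution
on the boundary supported at points outside $\Gamma'$. Since $\ell(1)=0$, the Neumann problem
$-\cL v=S$ with conormal derivative $T$ has a solution by transposition. The solution is smooth up
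to the boundary away from the points $x_i$, and $T$ is the limit of its conormal derivatives on
hypersurfaces parallel to the boundary, see~\cite[Chapter~2]{LM}. For every
$\mu\in C_c^\infty(\Gamma')$ of mean zero we have $\int v\dd\mu=\ell(u^\mu)=0$. So $v$ is constant
on $\Gamma'$, and we may take this constant to be zero.

Then $v$ has zero Cauchy data on $\Gamma'$. By unique continuation, it vanishes in the interior
away from the points $x_i$. Therefore $T=0$. Near an interior point $x_i$ we have
$v=Q\delta_{x_i}$ for a differential operator $Q$. If $Q\ne0$, the order of $\cL v$ is exactly two
more than that of $Q$. Since $S$ has order at most two, $Q$ is a constant. This proves the claim.

\emph{Step 2.} The possible violations of (R1) are parametrized by the three points and a unit
vector $(\theta_1,\theta_2,\theta_3)$. This gives at most $6d-1$ parameters. The possible
violations of (R2) are parametrized by $x$ and a unit vector in a complement of $\cL$ in the space
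of operators $P$. This gives $d(d+5)/2-2$ parameters. Both numbers are less than $N$. Each value
$\zeta$ of the parameters defines a continuous linear functional $\ell_\zeta$ on $X$ that depends
smoothly on $\zeta$. By Step~1, $\ell_\zeta\neq0$. A family is resolving exactly if no $\ell_\zeta$
annihilates all of its members.

We cover the parameter sets by countably many compact sets $K$, for each of which there is
$\mu_0\in X$ with $\ell_\zeta(\mu_0)\ne0$ for all $\zeta\in K$. Let $\mathcal G_K\subset X^N$ be the
set of families that are not annihilated by any $\ell_\zeta$ with $\zeta\in K$. It is open, because
$K$ is compact. For any family, $(\mu_j-t_j\mu_0)_j$ belongs to $\mathcal G_K$ unless $t\in\RR^N$
lies in the image of $K$ under the smooth map
\[
  \zeta\mapsto\big(\ell_\zeta(\mu_j)/\ell_\zeta(\mu_0)\big)_{j=1}^N .
\]
This image is a null set, since there are fewer than $N$ parameters. So $\mathcal G_K$ is dense.
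By Baire's theorem, the intersection of the sets $\mathcal G_K$ is a dense $G_\delta$ set, and it
consists of resolving families. \qed

\end{document}
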